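# Two-sided Gaussian convolution inequalities and near-optimal transport via time-reversed Langevin dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\pi$ be a nondegenerate Gaussian measure on $\mathbb R^d$ and let $1<p<\infty$. For every probability measure $\rho$ with a finite $p$-th moment, we determine $W_p(\rho,\pi)$ up to constants depending only on $p$. It is comparable to the $L^p$ norm of a square function of the relative score along the Langevin diffusion started from $\rho$. One explicit coupling, obtained by reversing this diffusion, is optimal up to such constants for all these $p$ at once. Both results extend to smooth strongly log-concave $\pi$ with condition number $\kappa$, at the cost of a factor $\sqrt{1+\log\kappa}$. We deduce matching upper and lower Gaussian convolution inequalities for every perturbation with a finite $p$-th moment. For $p\ge2$ we also obtain a Rosenthal inequality for Wasserstein distances, and monotonicity up to a constant in the Wasserstein central limit theorem. An example shows that the coupling is not near-optimal for $p=1$.

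**Keywords:** Wasserstein distance; Gaussian convolution inequalities; Langevin dynamics; stochastic localization; Littlewood–Paley theory

## 1 Introduction

The accuracy of a method for sampling from $\pi(dx)\propto e^{-V(x)}dx$ is often measured by the Wasserstein distance $W_p(\rho,\pi)$, where $\rho$ is the law of its output. Upper bounds come from constructing a coupling. In high dimension it is rarely known whether the chosen coupling is close to the best one, since a lower bound has to account for all couplings.

Stochastic gradient sampling gives a concrete instance. Paulin and Whalley (2026a,b) bound the bias caused by gradient noise in terms of $W_p(\mu*\mathsf g,\mathsf g)$, where $\mathsf g=\mathcal N(0,I_d)$ and $\mu$ is the law of the rescaled noise. They bound this distance from above under moment, tail or Poincaré assumptions. Their spike example shows that the Frobenius norm of the covariance of $\mu$ does not control it. This leaves the question of which quantity determines its size for a given $\mu$.

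One of their proofs follows the posterior mean of the perturbation under stochastic localization, an approach they credit to Yuansi Chen. We show that this process determines the distance up to constants, for every $1<p<\infty$. The reason turns out to be unrelated to the mixture structure of $\mu*\mathsf g$, so we prove the result for general $\rho$ and for strongly log-concave $\pi$.

### 1.1 Time-reversed Langevin dynamics

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_p$ for $L^p$ norms and $\mathcal P_p$ for the probability measures on $\mathbb R^d$ with a finite $p$-th moment. Constants $C_p$ depend only on their subscripts and may change from line to line.

**Assumption 1.1.** The potential $V\in C^\infty(\mathbb R^d)$ satisfies $mI_d\preceq\nabla^2V\preceq LI_d$ with $m>0$. We set $\kappa=L/m$ and
$$\Lambda=1\ \text{ if $\pi$ is Gaussian},\qquad \Lambda=\sqrt{1+\log\kappa}\ \text{ otherwise}.$$

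Consider the overdamped Langevin dynamics
$$Y_0\sim\rho,\qquad dY_t=-\nabla V(Y_t)\,dt+\sqrt2\,dW_t, \tag{1}$$
with semigroup $P_t$ and generator $\mathcal L=\Delta-\nabla V\cdot\nabla$. For a finite signed measure $\nu$ and $t>0$, let $\nu_t$ be the density of $\nu P_t$ with respect to $\pi$. It is smooth and solves $\partial_t\nu_t=\mathcal L\nu_t$, and $\rho_t>0$.

**Definition 1.2.** The *relative score* and the *square function* of $\rho$ are
$$u_t=\nabla\log\rho_t(Y_t),\qquad S=\Big(\int_0^\infty t\,|u_t|^2\,dt\Big)^{1/2}.$$

Read backwards in time, (1) becomes
$$Y_s=Y_t+\int_s^t\big(2u_r-\nabla V(Y_r)\big)dr+\sqrt2\,(B_t-B_s),\qquad 0<s<t, \tag{2}$$
for a Brownian motion $B$ (see Appendix A). Dropping the score and keeping the noise gives
$$Z_s=Z_t-\int_s^t\nabla V(Z_r)\,dr+\sqrt2\,(B_t-B_s),\qquad 0\le s<t. \tag{3}$$
By strong convexity, the solution of (3) started from a fixed point at time $T$ converges as $T\to\infty$. We call the limit $Z$. It satisfies $Z_t\sim\pi$ for all $t\geq0$.

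**Definition 1.3.** The *reversal coupling* of $\rho$ and $\pi$ is $(Y_0,Z_0)$.

For $\pi=\mathsf g$ this is the coupling given by the Föllmer (1985) process, which is a time change of stochastic localization. It does not depend on $p$.

Scores have long been used to bound Wasserstein distances from above. Otto and Villani (2000) prove $W_2(\rho,\pi)\le\int_0^\infty\|u_t\|_2\,dt$. The $W_p$ analogue underlies the normal approximation results of Ledoux et al. (2015) and Bonis (2020). The deterministic flow behind these bounds is not an optimal transport map in general (Lavenant and Santambrogio, 2022).

Another approach compares $W_p$ with negative Sobolev or Besov norms (Ledoux, 2017; Peyre, 2018; Niles-Weed and Berthet, 2022). Its lower bounds require bounded densities, an assumption which deteriorates exponentially under products. For Gaussian convolutions, Chen and Niles-Weed (2022) find the asymptotics for fixed measures as the Gaussian variance grows. Jung and Gao (2026) and Lee and Ma (2026) compare $f$-divergences between Gaussian mixtures with compactly supported mixing laws.

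The closest earlier results concern $p=2$ and $\pi=\mathsf g$. Lehec (2013) derives Talagrand's inequality from the Föllmer coupling, and Mikulincer (2021) refines this using the martingale property of the drift; see also Eldan et al. (2020). Together with the evolution variational inequality for entropy (Fact 1 below), that computation quickly gives our theorem in this case, and we claim no new technique there. The variational inequality is specific to quadratic cost. Our main contribution is the lower bound for all $1<p<\infty$, with no assumption on the density of $\rho$ and no dependence on the dimension.

## 2 Main results

We first state the general two-sided bound. We then specialise it to Gaussian convolutions, and to products and sums of independent vectors.

### 2.1 Two-sided Wasserstein bounds

**Theorem 2.1.** *Suppose Assumption 1.1 holds. For $1<p<\infty$ and every $\rho\in\mathcal P_p$,*
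$$C_p^{-1}\|S\|_p\ \le\ W_p(\rho,\pi)\ \le\ \|Y_0-Z_0\|_p\ \le\ C_p\Lambda\,\|S\|_p. \tag{4}$$
*In particular, the reversal coupling is optimal up to a factor $C_p\Lambda$. For $p=2$ we have $\|S\|_2^2=\int_0^\infty\mathrm{KL}(\rho P_t\|\pi)\,dt$. If also $\pi$ is Gaussian, then*
$$2\|S\|_2^2\ \le\ W_2^2(\rho,\pi)\ \le\ \mathbb E|Y_0-Z_0|^2\ \le\ 8\|S\|_2^2. \tag{5}$$

The theorem is proved in Appendix E. Its lower bound follows from a stronger statement: the tail of $S$ is controlled by the displacement in any coupling.

**Theorem 2.2.** *Suppose Assumption 1.1 holds, and let $1<\alpha\le2\le\beta<\infty$. Let $(X,\widetilde X)$ be any coupling of a probability measure $\rho$ with $\pi$, and set $D=|X-\widetilde X|$. Then for all $\lambda>0$,*
$$\mathbb P(S>C_{\alpha,\beta}\lambda)\le C_{\alpha,\beta}\,\mathbb E\min\big\{(D/\lambda)^\alpha,(D/\lambda)^\beta\big\}. \tag{6}$$

The proof is given in Appendix D. At times $t\ge\lambda^2$, the value $\rho_t(Y_t)$ is close to one outside a small event, and a linear estimate applies (Appendix B). At earlier times the density can be exponentially large in $d$. There we use an exponential-moment form of the variational inequality, which can be localised to any event (Appendix C).

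### 2.2 Gaussian convolution inequalities

**Corollary 2.3.** *Let $1<p<\infty$ and $X\sim\mu\in\mathcal P_p$. Let $W$ be an independent Brownian motion and set $a_s=\mathbb E[X\mid sX+W_s]$. Then*
$$C_p^{-1}\Big\|\int_0^1a_s\,ds\Big\|_p\ \le\ W_p(\mu*\mathsf g,\mathsf g)\ \le\ \Big\|\int_0^1a_s\,ds\Big\|_p .$$
*These quantities are also comparable, up to $C_p$, to $\big\|\big(\int_0^1|a_s|^2\log(1/s)\,ds\big)^{1/2}\big\|_p$. For $p=2$,*
$$\frac12\int_0^1(1-s)\,\mathbb E|a_s|^2ds\ \le\ W_2^2(\mu*\mathsf g,\mathsf g)\ \le\ 2\int_0^1(1-s)\,\mathbb E|a_s|^2ds. \tag{7}$$

*Proof.* Take $\pi=\mathsf g$ and $\rho=\mu*\mathsf g$. The process $Y_t=e^{-t}X+e^tW_{e^{-2t}}$ has the law of (1), and
$$\rho_t(y)=\mathbb E\exp\big(e^{-t}\langle X,y\rangle-e^{-2t}|X|^2/2\big).$$
Thus $u_t=e^{-t}a_s$ with $s=e^{-2t}$, and $S^2=\frac14\int_0^1|a_s|^2\log(1/s)\,ds$. Subtracting (3) from (2) gives
$$Y_0-Z_0=2\int_0^\infty e^{-t}u_t\,dt=\int_0^1a_s\,ds.$$
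Since $a$ is a martingale, $\mathbb E|\int_0^1a_sds|^2=2\int_0^1(1-s)\mathbb E|a_s|^2ds$. Now apply (4) and (5). ∎

**Remark 2.4.** We have $\mathbb E|a_s|^2=\mathbb E|X|^2-\mathbb E|X-a_s|^2$. So (7) measures how much better than by zero the perturbation can be estimated from a Gaussian observation. For any square-integrable noise, it determines the convolution term in the $W_2$ bias bound of Paulin and Whalley (2026a) to within a factor of two.

### 2.3 Products and sums of independent vectors

The next result uses a coupling that is near-optimal for two exponents at once.

**Corollary 2.5.** *Let $p\ge2$. Let $\pi_1,\dots,\pi_n$ satisfy Assumption 1.1, in arbitrary dimensions, with constants $\Lambda_i\le\Lambda$. For measures $\rho_i$ with finite $p$-th moments, set*
$$\mathcal R=\Big(\sum_iW_2^2(\rho_i,\pi_i)\Big)^{1/2}+\Big(\sum_iW_p^p(\rho_i,\pi_i)\Big)^{1/p}.$$
*Then $\mathcal R/2\le W_p(\otimes_i\rho_i,\otimes_i\pi_i)\le C_p\Lambda\mathcal R$.*

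*Proof.* The lower bound follows from $W_p\ge W_2$, additivity of $W_2^2$, and $|x|^p\ge\sum_i|x_i|^p$. For the upper bound, take independent reversal couplings, with displacements $D_i$. The inequality of Rosenthal (1970) gives
$$\mathbb E\Big(\sum_i D_i^2\Big)^{p/2}\le C_p\Big[\Big(\sum_i\mathbb ED_i^2\Big)^{p/2}+\sum_i\mathbb ED_i^p\Big].$$
Apply Theorem 2.1 with exponents $2$ and $p$. ∎

Entropy is monotone in the central limit theorem (Artstein et al., 2004). The $W_2$ distance between normalised convolution powers of two laws need not be (Schachermayer et al., 2009). When one of the laws is Gaussian, monotonicity holds up to a constant.

**Corollary 2.6.** *Let $p\ge2$, let $X_1,X_2,\dots$ be i.i.d. centred vectors in $L^p$, and let $\rho^{(n)}$ be the law of $n^{-1/2}\sum_{i\le n}X_i$. For every centred nondegenerate Gaussian $\pi$ and all $n\ge k$,*
$$W_p(\rho^{(n)},\pi)\le C_p\,W_p(\rho^{(k)},\pi).$$

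*Proof.* Run independent copies of (1) from $X_1,\dots,X_n$. The equation is linear, so the normalised sum over any set of indices again solves (1). Let $Y$ be the full normalised sum. Let $Y^1,\dots,Y^\ell$ be those of $\ell=\lfloor n/k\rfloor$ disjoint blocks of size $k$, with relative scores $u^1,\dots,u^\ell$.

The score of an independent sum is the conditional expectation of the score of a summand. By exchangeability, $\mathbb E[Y^j_t\mid Y_t]=\sqrt{k/n}\,Y_t$. Since the noise after time $t$ is independent of the past, these facts give
$$u_t=\sqrt{n/k}\ \mathbb E\Big[\ell^{-1}\sum_ju^j_t\ \Big|\ Y_s,\ s\ge t\Big].$$
The $u^j$ are i.i.d. and centred in the Hilbert space $L^2(t\,dt;\mathbb R^d)$. Stein's inequality (Fact 4) and the Marcinkiewicz–Zygmund inequality show that the square functions satisfy
$$\|S^{(n)}\|_p\le C_p\sqrt{n/(k\ell)}\,\|S^{(k)}\|_p.$$
Since $n\le2k\ell$, the claim follows from (4). ∎

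## 3 Sharpness examples

### 3.1 Dependence on the condition number

**Proposition 3.1.** *There are one-dimensional examples with arbitrarily large $\kappa$ in which $W_2(\rho,\pi)\ge c\sqrt{1+\log\kappa}\,\|S\|_2$, for a universal $c>0$.*

*Proof.* For $J\ge1$, choose a smooth even $V$ with $V(0)=0$ and $V''=\cosh$ on $[-J,J]$, such that everywhere
$$1\le V''(x)\le\min\{\cosh x,\cosh(J+1)\}.$$
We may take $\kappa=\cosh(J+1)$, and direct calculation gives $\mathrm{KL}(\mathcal N(x,1)\|\pi)\le2\cosh x$. Let $\rho=\mathcal N(J,1)$. Comparing means gives $W_2(\rho,\pi)\ge J$.

The gradient flow $x_t$ of $V$ from $J$ satisfies $\tanh(x_t/2)\le e^{-t}$, so $\cosh x_t\le\coth t$. Itô's formula and convexity give $\mathbb E|Y_t-x_t|^2\le1+2t$. Apply Fact 1 to $\rho P_t$, with $\nu=\mathcal N(x_t,1)$ and $T=t$. This gives $\mathrm{KL}(\rho P_{2t}\|\pi)\le C/t$ for $t\le1$.

The entropy never exceeds $2e^J$, and it decays exponentially by the logarithmic Sobolev inequality with $m=1$. Integrating in time yields $\|S\|_2^2\le CJ$. ∎

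### 3.2 The endpoint $p=1$

**Proposition 3.2.** *For $\pi=\mathsf g$ on $\mathbb R^2$, no constant $C$ satisfies $\mathbb E|Y_0-Z_0|\le C\,W_1(\rho,\pi)$ for all $\rho\in\mathcal P_1$.*

*Proof.* Take $\varphi,\psi\in C_c^\infty$ and set $f=-\mathcal L\varphi$ and $\rho=(1+\varepsilon f)\mathsf g$, with $\varepsilon$ small. Let $w=\nabla\varphi+e^{|x|^2/2}\nabla^\perp\psi$, where $\nabla^\perp=(-\partial_2,\partial_1)$. For Lipschitz $\chi$ we have $\int\chi f\,d\mathsf g=\int\langle\nabla\chi,w\rangle\,d\mathsf g$. Hence $W_1(\rho,\mathsf g)\le\varepsilon\|w\|_{L^1(\mathsf g)}$.

We also have $u_t=\varepsilon\nabla P_tf(Y_t)+O(\varepsilon^2)$ uniformly, and $e^{-t}P_t\nabla=\nabla P_t$. Therefore
$$\mathbb E[Y_0-Z_0\mid Y_0]=2\varepsilon\int_0^\infty\nabla P_{2t}f(Y_0)\,dt+O(\varepsilon^2)=\varepsilon\nabla\varphi(Y_0)+O(\varepsilon^2).$$
The proposed bound would thus imply $\|\nabla\varphi\|_{L^1(\mathsf g)}\le C\|w\|_{L^1(\mathsf g)}$. Rescaling $\varphi$ and $\psi$ towards the origin would give
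$$\int|\nabla\varphi|\,dx\le C\int|\nabla\varphi+\nabla^\perp\psi|\,dx=2C\int|\bar\partial(\varphi+i\psi)|\,dx.$$
Let $\varphi+i\psi$ be $1/z$, smoothly cut off across $1<|z|<2$ and $R<|z|<2R$. The right side stays bounded as $R\to\infty$, while the left side grows like $\log R$. ∎

## 4 Conclusion

For $1<p<\infty$, the Wasserstein distance to a Gaussian is determined up to dimension-free constants by the scores along its Langevin diffusion, and reversing that diffusion gives a near-optimal coupling. For smooth strongly log-concave targets the same holds up to $\sqrt{1+\log\kappa}$. Proposition 3.1 shows that this factor is needed to compare $W_2$ with the square function. We do not know whether it is needed to compare $W_p$ with the cost of the coupling. By Proposition 3.2, a general result for $W_1$ would require a different coupling.

## Appendix A. Auxiliary results

Assumption 1.1 holds throughout the appendices. We use the following published results, in which $1<q<\infty$ and $q'=q/(q-1)$.

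**Fact 1** (Ambrosio et al., 2008, Chapter 11). For $\rho,\nu\in\mathcal P_2$ and $T>0$,
$$\int_0^T\mathrm{KL}(\rho P_t\|\pi)\,dt\le\tfrac12W_2^2(\rho,\nu)+T\,\mathrm{KL}(\nu\|\pi).$$
Moreover, $\mathrm{KL}(\rho P_t\|\pi)=\mathbb E\int_t^\infty|u_s|^2ds$ for $t>0$.

**Fact 2** (Wang, 1997; Bakry et al., 2014, Chapters 3 and 5). Convexity of $V$ gives $|\nabla P_t\varphi|\le P_t|\nabla\varphi|$. For $\varphi\geq0$ it also gives the Harnack and local logarithmic Sobolev inequalities
$$P_t\varphi(x)\le\big(P_t(\varphi^{q'})(y)\big)^{1/q'}e^{(q-1)|x-y|^2/(4t)},$$
$$\mathrm{Ent}_{P_t}(\varphi):=P_t(\varphi\log\varphi)-P_t\varphi\log P_t\varphi\le t\,P_t\big(|\nabla\varphi|^2/\varphi\big).$$

**Fact 3.** Let $\mathcal A=-\mathcal L$. For mean-zero $\varphi\in L^2(\pi)\cap L^q(\pi)$,
$$\|\nabla\mathcal A^{-1/2}\varphi\|_q\le C_q\|\varphi\|_q,\qquad\Big\|\Big(\int_0^\infty t\,|\mathcal AP_t\varphi|^2dt\Big)^{1/2}\Big\|_q\le C_q\|\varphi\|_q .$$
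The first bound is due to Bakry (1987); see also Carbonaro and Dragičević (2013). The second is due to Stein (1970, Chapter IV).

The identity $\mathcal A^{1/2}P_t=\Gamma(\frac12)^{-1}\int_0^\infty\sqrt t\,\mathcal AP_{t(1+v)}\,v^{-1/2}dv$ and Minkowski's inequality turn the second bound into
$$\Big\|\Big(\int_0^\infty|\mathcal A^{1/2}P_t\varphi|^2dt\Big)^{1/2}\Big\|_q\le C_q\|\varphi\|_q. \tag{8}$$

**Fact 4.** Let $M$ be a continuous Hilbert-valued martingale on a compact interval. Write $M_{\rm in}$ and $M_{\rm fin}$ for its initial and final values, and $[M]$ for its total scalar quadratic variation.

(a) The $L^q$ norms of $\sup|M|$, of $M_{\rm fin}$ and of $(|M_{\rm in}|^2+[M])^{1/2}$ agree up to $C_q$. The last two are equal when $q=2$. These are the Doob and Burkholder–Davis–Gundy inequalities; see Kallenberg and Sztencel (1991) for independence of the dimension.

(b) If $M$ is real, then $\mathbb P(\sup|M|\ge x)+\mathbb P([M]^{1/2}\ge x)\le C\,\mathbb E|M_{\rm fin}|/x$ (Burkholder, 1966).

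(c) For a monotone family of $\sigma$-fields $\mathcal F_t$, the integral form of the inequality of Stein (1970, Chapter IV) reads
$$\Big\|\Big(\int|\mathbb E[F_t\mid\mathcal F_t]|^2dt\Big)^{1/2}\Big\|_q\le C_q\Big\|\Big(\int|F_t|^2dt\Big)^{1/2}\Big\|_q.$$

**Time reversal.** We use the pathwise description of entropy dissipation, as in Föllmer (1985) and Fontbona and Jourdain (2016). Let $\mathcal F_t=\sigma(Y_s:s\ge t)$. A *backward martingale* is a martingale for this filtration as $t$ decreases. Write $\mathbb P^\pi$ for the law of the stationary diffusion, and $\mathbb P$ when $Y_0\sim\rho$.

On $\mathcal F_t$, the diffusion started from a finite signed measure $\nu$ has density $\nu_t(Y_t)$ with respect to $\mathbb P^\pi$. So $\nu_t(Y_t)$ is a continuous backward martingale under $\mathbb P^\pi$, bounded in $L^1$ by $|\nu|(\mathbb R^d)$. By reversibility and Itô's formula, its quadratic variation is $2\int|\nabla\nu_t(Y_t)|^2dt$.

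Girsanov's theorem with density process $\rho_t(Y_t)$, applied on compact subintervals of $(0,\infty)$, gives (2). It also gives, under $\mathbb P$ and with a backward Itô integral,
$$\log\rho_s(Y_s)=\log\rho_t(Y_t)+\int_s^t|u_r|^2dr+\sqrt2\int_s^t\langle u_r,dB_r\rangle,\qquad 0<s<t. \tag{9}$$

**Notation for couplings.** In Appendices B–D we fix a coupling $(X,\widetilde X)$ of $\rho$ and $\pi$, with $D=|X-\widetilde X|$. We start $Y$ at $X$, using independent noise. For $E\in\sigma(X,\widetilde X)$, define
$$\rho^E=\mathbb P(X\in\cdot\,,E),\qquad \nu^E=\rho^E-\mathbb P(\widetilde X\in\cdot\,,E).$$
Then
$$\mathbb P(E\mid\mathcal F_t)=\frac{\rho^E_t(Y_t)}{\rho_t(Y_t)},\qquad \rho^E_t\le1+\nu^E_t. \tag{10}$$

## Appendix B. A linear estimate along stationary paths

The classical inequality (8) evaluates all time scales at one point. We need to evaluate scale $t$ at $Y_t$.

**Lemma B.1.** *Let $f$ have mean zero and lie in $L^r(\pi)$ for all $r<\infty$. Suppose $|\int f\varphi\,d\pi|\le N\|\nabla\varphi\|_{q'}$ for all $\varphi\in C_c^\infty$. Under $\mathbb P^\pi$, each of the following is at most $C_qN$:*
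$$\Big\|\Big(\int_0^\infty|P_tf(Y_t)|^2dt\Big)^{1/2}\Big\|_q,\qquad \Big\|\Big(\int_0^\infty t\,|\nabla P_tf(Y_t)|^2dt\Big)^{1/2}\Big\|_q,\qquad \sup_{\tau>0}\sqrt\tau\,\|P_\tau f\|_q.$$

*Proof.* By the spectral gap, $\mathcal A^{-1/2}$ is bounded on the mean-zero functions in $L^r(\pi)$ for $1<r<\infty$. Set $v=\mathcal A^{-1/2}f$. The hypothesis extends by density to $\varphi\in W^{1,q'}(\pi)$. Testing it on $\varphi=\mathcal A^{-1/2}\psi$, for bounded mean-zero $\psi$, and using Fact 3 gives $\|v\|_q\le C_qN$.

Fix an integer $n\geq1$ and define
$$\phi_0(x)=1-(1-e^{-x})^n,\qquad \phi_j(x)=\phi_0(2^{-j}x)-\phi_0(2^{1-j}x)\quad(j\ge1).$$
Then $\sum_j\phi_j=1$. Consider the operators from $L^r(\pi)$ to $L^r(\mathbb P^\pi;L^2(dt))$ given by
$$(T_jv)(t)=\big(P_t\,\mathcal A^{1/2}\phi_j(t\mathcal A)v\big)(Y_t).$$

For $j\geq1$ we have $0\le\phi_j(x)\le(2^{1-j}x)^n$. Stationarity and the spectral theorem therefore give
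$$\|T_j\|_{2\to2}^2\le\int_0^\infty e^{-2x}\phi_j(x)^2dx\le C_n4^{-nj}.$$

For general $r$, reversibility gives
$$(T_jv)(t)=\mathbb E^\pi\big[(\mathcal A^{1/2}\phi_j(t\mathcal A)v)(Y_0)\mid\mathcal F_t\big].$$
The operator $\phi_j(t\mathcal A)$ is a linear combination of $P_{i2^{-j}t}$, $1\le i\le2n$, with coefficients bounded by $C_n$. Fact 4(c), (8) and a change of the time variable yield $\|T_j\|_{r\to r}\le C_{n,r}2^{j/2}$.

If $q\ne2$, choose $r\in(1,\infty)$ with $q$ strictly between $2$ and $r$. For $n$ large, depending only on $q$, Riesz–Thorin interpolation gives $\sum_j\|T_j\|_{q\to q}\le C_q$. For $q=2$ this is immediate. Since $\sum_j(T_jv)(t)=P_tf(Y_t)$ in $L^2$, the first bound follows.

For the second bound, consider the $L^2(dt)$-valued process
$$M_s=\big(P_{t\vee s}f(Y_{t\vee s})\big)_{t>0}=\mathbb E^\pi[M_0\mid\mathcal F_s].$$
Its increment is $\mathbf 1_{(0,s)}$ times the increment of $P_sf(Y_s)$. Its quadratic variation is therefore $2\int s|\nabla P_sf(Y_s)|^2ds$. Apply Fact 4(a) on compact intervals, followed by monotone convergence.

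Finally,
$$P_\tau f(Y_\tau)=\mathbb E^\pi\Big[\tau^{-1}\int_0^\tau P_tf(Y_t)\,dt\ \Big|\ \mathcal F_\tau\Big],$$
so the third bound follows from the first by Cauchy–Schwarz. ∎

**Lemma B.2.** *If $D\le r$ on $E$, then*
$$r\,\|\nu^E_{r^2}\|_{L^q(\pi)}+\Big\|\Big(\int_{r^2}^\infty t\,|\nabla\nu^E_t(Y_t)|^2dt\Big)^{1/2}\Big\|_{L^q(\mathbb P^\pi)}\le C_q\|D\mathbf 1_E\|_q.$$

*Proof.* Set $\tau=r^2/2$ and $f=\nu^E_\tau$, so that
$$\int f\varphi\,d\pi=\mathbb E\big[\mathbf 1_E\big(P_\tau\varphi(X)-P_\tau\varphi(\widetilde X)\big)\big].$$
The function $f$ has mean zero. The Harnack inequality and duality show that it has moments of all orders under $\pi$.

Integrate $\nabla P_\tau\varphi$ along the segment from $\widetilde X$ to $X$. The gradient bound, the Harnack inequality and Hölder's inequality give
$$\Big|\int f\varphi\,d\pi\Big|\le C_q\,\mathbb E\Big[\mathbf 1_ED\,\big(P_\tau(|\nabla\varphi|^{q'})(\widetilde X)\big)^{1/q'}\Big]\le C_q\|D\mathbf 1_E\|_q\|\nabla\varphi\|_{q'}.$$
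Apply Lemma B.1 to the stationary path $(Y_{\tau+t})_{t\ge0}$. The claim follows because $\nu^E_{\tau+t}=P_tf$, and $\tau+t\le2t$ for $t\ge\tau$. ∎

## Appendix C. A localised exponential bound for the density

We need a case of local reverse hypercontractivity, of the type studied by Bakry et al. (2012). We include the standard proof.

**Lemma C.1.** *For measurable $F\ge1$ and $t>0$, we have $2\log P_t\sqrt F\le P_{t/2}\log P_{t/2}F$.*

*Proof.* By approximation and monotone convergence, we may assume that $F-1\in C_c^\infty$. For $t/2<s\le t$, set
$$\theta=1-\frac t{2s},\qquad G=P_{t-s}F,\qquad \Psi(s)=\theta^{-1}\log P_s(G^\theta).$$
Differentiation gives
$$P_s(G^\theta)\,\Psi'(s)=\frac{\theta'}{\theta^2}\mathrm{Ent}_{P_s}(G^\theta)-(1-\theta)P_s\big(G^{\theta-2}|\nabla G|^2\big).$$
Since $s\theta'=1-\theta$, Fact 2 shows that $\Psi'\le0$. The claim is the inequality $\Psi(t)\le\lim_{s\downarrow t/2}\Psi(s)$. ∎

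**Lemma C.2.** *If $D\le r$ on $E$, then*
$$\mathbb E\Big[\mathbf 1_E\exp\Big(\frac1{2r^2}\int_0^{r^2}\log\big(1+\rho^E_t(Y_t)\big)dt\Big)\Big]\le13\,\mathbb P(E).$$

*Proof.* We may assume $\mathbb P(E)>0$. Condition on $(X,\widetilde X)$, and apply the generalised Hölder inequality to the average over $t$. Then apply Lemma C.1 with $F=1+\rho^E_t$. This bounds the conditional expectation of the exponential by $e^{\Phi(X)/2}$, where
$$\Phi=\frac1{r^2}\int_0^{r^2}P_{t/2}\log\big(1+\rho^E_{3t/2}\big)\,dt.$$

It remains to bound the tail of $\Phi(X)$ on $E$. Fix $y$, let $F=E\cap\{\Phi(X)>y\}$, and suppose $\theta=\mathbb P(F)/\mathbb P(E)>0$. Then
$$y\,\mathbb P(F)\le\frac1{r^2}\int_0^{r^2}\!\!\int\rho^F_{t/2}\log\big(1+\rho^E_{3t/2}\big)\,d\pi\,dt. \tag{11}$$
For $a>0$ and $b\ge0$ we have $1+b\le(1+a/\theta)(1+\theta b/a)$. Hence
$$a\log(1+b)\le a\log_+a+a\log(2/\theta)+\theta b. \tag{12}$$

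We now move only the mass on $F$. Let $\sigma=\pi+\nu^F$, which is the law of $X\mathbf 1_F+\widetilde X\mathbf 1_{F^c}$. Then $W_2^2(\sigma,\pi)\le r^2\mathbb P(F)$ and $\sigma_s\ge\rho^F_s$. The function $x\log x-x+1$ is nonnegative, and it increases on $[1,\infty)$. Consequently
$$\int\rho^F_s\log_+\rho^F_s\,d\pi\le\mathrm{KL}(\sigma P_s\|\pi)+\mathbb P(F).$$
Fact 1 with $\nu=\pi$ gives
$$\frac1{r^2}\int_0^{r^2}\mathrm{KL}(\sigma P_{t/2}\|\pi)\,dt\le\mathbb P(F).$$

Insert (12) and the last two bounds into (11), and use $\theta\int\rho^E_{3t/2}\,d\pi=\mathbb P(F)$. We obtain $y\le3+\log(2/\theta)$, that is, $\theta\le2e^{3-y}$. Therefore
$$\mathbb E\big[e^{\Phi(X)/2}\mid E\big]\le\int_0^\infty\min\{1,2e^3x^{-2}\}\,dx=2\sqrt{2e^3}<13.\qquad∎$$

## Appendix D. Proof of Theorem 2.2

We first bound the probability that the path leaves the linear regime. We then treat the times above and below $\lambda^2$ separately. Constants $C$ depend only on $\alpha$ and $\beta$. Set
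$$\eta=\mathbb E\min\{(D/\lambda)^\alpha,(D/\lambda)^\beta\},\qquad\delta(r)=\mathbb E\min\{1,(D/r)^\beta\},\qquad \mathcal I_t=\int_t^\infty|u_s|^2ds.$$
Note that $\delta(2^{-j}\lambda)\le2^{j\beta}\eta$ for $j\ge0$.

**Step 1: leaving the linear regime.** Define
$$\mathcal B_r=\Big\{\sup_{t\ge r^2}|\rho_t(Y_t)-1|\ge\tfrac12\Big\}\cup\{\mathcal I_{r^2}\ge1\}\in\mathcal F_{r^2}.$$
We claim that
$$\mathbb P(\mathcal B_r)\le C\delta(r). \tag{13}$$

Write $\rho-\pi=\nu+\nu'$, where $\nu=\nu^{\{D\le r\}}$ and $\nu'=\nu^{\{D>r\}}$. Lemma B.2 gives $\|\nu_{r^2}\|_\beta^\beta\le C\delta(r)$, and clearly $\|\nu'_{r^2}\|_1\le2\delta(r)$. On $\mathcal B_r$, either the supremum is at least $\frac12$, or $\int_{r^2}^\infty|\nabla\rho_t(Y_t)|^2dt\ge\frac14$. Fact 4(a) for $\nu$ and Fact 4(b) for $\nu'$ thus give $\mathbb P^\pi(\mathcal B_r)\le C\delta(r)$. Changing measure and using Hölder's inequality,
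$$\mathbb P(\mathcal B_r)\le\mathbb P^\pi(\mathcal B_r)+\mathbb P^\pi(\mathcal B_r)^{1-1/\beta}\|\nu_{r^2}\|_\beta+\|\nu'_{r^2}\|_1\le C\delta(r).$$

In particular $\mathbb P(\mathcal B_r)\to0$ as $r\to\infty$, so $\mathcal I_t<\infty$ almost surely for $t>0$. This also justifies the backward stopping arguments on $[t,\infty)$ below. One runs them on $[t,T]$, on the $\mathcal F_T$-measurable event $\mathcal B_{\sqrt T}^{\,c}$, and lets $T\to\infty$.

**Step 2: times $t\ge\lambda^2$.** For a finite signed measure $\nu$, put
$$Q(\nu)=\Big(\int_{\lambda^2}^\infty t\,|\nabla\nu_t(Y_t)|^2dt\Big)^{1/2}.$$
Let $E_0=\{D\le\lambda\}$, and $E_k=\{2^{k-1}\lambda<D\le2^k\lambda\}$ for $k\ge1$. The series $\rho-\pi=\sum_k\nu^{E_k}$ converges in total variation. By Fact 4(b), the contribution of its remainder on each bounded time interval tends to zero in probability. Hence $Q(\rho-\pi)\le\sum_kQ(\nu^{E_k})$ almost surely under $\mathbb P^\pi$.

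Lemma B.2 with exponent $\beta$ gives $\mathbb P^\pi(Q(\nu^{E_0})>\lambda)\le C\eta$. For $k\ge1$ and $r=2^k\lambda$, we split the integral at $r^2$:
$$Q(\nu^{E_k})\le r\Big(\int_{\lambda^2}^{r^2}|\nabla\nu^{E_k}_t(Y_t)|^2dt\Big)^{1/2}+\Big(\int_{r^2}^\infty t\,|\nabla\nu^{E_k}_t(Y_t)|^2dt\Big)^{1/2}.$$
Let $q=\sqrt\alpha>1$. Apply Fact 4(b) to the first term and Lemma B.2 with exponent $q$ to the second. This gives
$$\mathbb P^\pi\big(Q(\nu^{E_k})>2^{-(q-1)k}\lambda\big)\le C\big(2^{qk}+2^{q^2k}\big)\mathbb P(E_k)\le C2^{\alpha k}\,\mathbb P(E_k).$$
The thresholds sum to at most $C\lambda$, and the probabilities sum to at most $C\eta$. Thus $\mathbb P^\pi(Q(\rho-\pi)>C\lambda)\le C\eta$.

Outside $\mathcal B_\lambda$, we have $|u_t|\le2|\nabla\rho_t(Y_t)|$ for $t\ge\lambda^2$, and the density of $\mathbb P$ with respect to $\mathbb P^\pi$ on $\mathcal F_{\lambda^2}$ is at most $\frac32$. Together with (13), this proves
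$$\mathbb P\Big(\int_{\lambda^2}^\infty t|u_t|^2dt>C\lambda^2\Big)\le C\eta. \tag{14}$$

**Step 3: times $t<\lambda^2$.** Put $r_j=2^{-j}\lambda$ and $x_j=2^{(\beta+1)j}$, and let $F_k=\{r_k<D\le r_{k-1}\}$ for $k\ge1$. By (13),
$$\mathbb P(\mathcal B_{r_j})/x_j\le C\delta(r_j)/x_j\le C2^{-j}\eta.$$
For each $j\ge1$ we discard three kinds of event.

*(i) The score energy is large compared with the density.* By (9), the process
$$R_t=\rho_t(Y_t)^{-1/2}e^{\mathcal I_t/4}$$
is a positive continuous backward local martingale under $\mathbb P$. Outside $\mathcal B_{r_j}$ it stays below $\sqrt2e^{1/4}<2$ for $t\ge r_j^2$. Apply the maximal inequality from the first time it reaches $2$. This gives
$$\mathbb P\Big(\sup_{t\ge r_j^2}R_t\ge2x_j\Big)\le\mathbb P(\mathcal B_{r_j})/x_j .$$

*(ii) The density comes mostly from other displacement sizes.* Let $E$ be one of the $j+1$ events $F_1,\dots,F_j,\{D\le r_j\}$. Going backwards, stop at the first $t\ge r_j^2$ for which
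$$\rho_t(Y_t)\ge x_j\big(1+\rho^E_t(Y_t)\big).$$
Such a time exists only on $\mathcal B_{r_j}$. By (10) and optional stopping, the conditional probability of $E$ at that time is at most $1/x_j$. So the probability that $E$ occurs and such a time exists is at most $\mathbb P(\mathcal B_{r_j})/x_j$.

*(iii) Small displacements produce a large density.* Let $E=\{D\le r_j\}$ and $M^*=\sup_{t\ge r_j^2}|\nu^E_t(Y_t)|$. By (10), Doob's inequality and Lemma B.2,
$$\mathbb P(E,\,M^*>x_j)\le\mathbb E^\pi\big[(1+M^*)\mathbf 1_{\{M^*>x_j\}}\big]\le2x_j^{1-\beta}\,\mathbb E^\pi\big[(M^*)^\beta\big]\le C\delta(r_j)/x_j.$$

The union of these events and $\{D>\lambda\}$ has probability at most
$$\eta+C\eta\sum_{j\ge1}(j+3)2^{-j}\le C\eta.$$
We work outside this union. Let $t\in[r_j^2,r_{j-1}^2)$. By (i),
$$\mathcal I_t\le4\log(2x_j)+2\log\rho_t(Y_t).$$
If $D\le r_j$, then (ii), (iii) and (10) give $\rho_t(Y_t)\le x_j(2+x_j)$. Otherwise $F_k$ occurs for some $k\le j$. In that case $t<r_{k-1}^2$, and (ii) gives $\rho_t(Y_t)\le x_j(1+\rho_t^{F_k}(Y_t))$. Since $\sum_jj\,r_{j-1}^2\le C\lambda^2$, we conclude that
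$$\int_0^{\lambda^2}t|u_t|^2dt\le\int_0^{\lambda^2}\mathcal I_t\,dt\le C\lambda^2+2\sum_{k\ge1}\mathbf 1_{F_k}\int_0^{r_{k-1}^2}\log\big(1+\rho_t^{F_k}(Y_t)\big)dt.$$

The events $F_k$ are disjoint. By Lemma C.2 and Markov's inequality, the last sum exceeds $\lambda^2$ with probability at most
$$13\sum_{k\ge1}e^{-4^{k-1}/2}\,\mathbb P(F_k)\le C\sum_{k\ge1}2^{-k\beta}\,\mathbb P(F_k)\le C\eta.$$
Combining this with (14) proves (6). ∎

## Appendix E. Proof of Theorem 2.1

The upper bound uses the following martingale inequality.

**Lemma E.1.** *Let $N$ be a continuous $\mathbb R^d$-valued backward martingale on $[0,T]$, and let $A\succeq0$ be a deterministic symmetric matrix. For $1<p<\infty$,*
$$\Big\|\int_0^Te^{-2tA}N_t\,dt\Big\|_p\le C_p\Big\|\Big(\int_0^Tt\,|e^{-tA}N_t|^2dt\Big)^{1/2}\Big\|_p,$$
*and one can take $C_2=\sqrt2$.*

*Proof.* Assume that the right side is finite and that $A=\mathrm{diag}(a_i)$. Consider the backward martingales
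$$U_s=\int_0^Te^{-2tA}N_{t\vee s}\,dt,\qquad M_s=\big(\sqrt t\,e^{-tA}N_{t\vee s}\big)_{0\le t\le T},$$
with values in $\mathbb R^d$ and $L^2([0,T];\mathbb R^d)$ respectively. Set
$$c_i(s)=\int_0^se^{-2a_it}dt,\qquad b_i(s)=\int_0^ste^{-2a_it}dt.$$
The quadratic variations are $[U]=\sum_i\int c_i^2\,d[N^i]$ and $[M]=\sum_i\int b_i\,d[N^i]$. The squared initial values are $\sum_ic_i(T)^2|N_T^i|^2$ and $\sum_ib_i(T)|N^i_T|^2$.

Since $c_i(t)\le t$, we have
$$c_i(s)^2=2\int_0^sc_i(t)e^{-2a_it}dt\le2b_i(s).$$
Apply Fact 4(a) to both martingales. ∎

*Proof of Theorem 2.1.* **Lower bound.** Take an optimal coupling in Theorem 2.2, with $\alpha<p<\beta$. For $D\ge0$,
$$\int_0^\infty\lambda^{p-1}\min\{(D/\lambda)^\alpha,(D/\lambda)^\beta\}\,d\lambda=\Big(\frac1{p-\alpha}+\frac1{\beta-p}\Big)D^p.$$
Integrating (6) therefore gives $\|S\|_p\le C_pW_p(\rho,\pi)$. For $p=2$, Fact 1 and Fubini's theorem give
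$$\|S\|_2^2=\int_0^\infty\mathrm{KL}(\rho P_t\|\pi)\,dt\le\tfrac12W_2^2(\rho,\pi).$$
The middle inequalities in (4) and (5) hold because $(Y_0,Z_0)$ is a coupling.

**The score as a martingale.** We now know that $\mathbb ES<\infty$. Hence $\int|\nabla\rho_\varepsilon|\,d\pi=\mathbb E|u_\varepsilon|$ is finite for almost every $\varepsilon>0$. Fix such an $\varepsilon<1/L$.

Let $Y^x$ solve (1) from $x$, and let $J_s$ be its Jacobian in $x$. For $\varphi\in C_c^\infty$,
$$\nabla P_s\varphi(x)=\mathbb E\big[J_s^\top\nabla\varphi(Y^x_s)\big].$$
Since $\|J_s\|_{\rm op}\le1$, this identity extends by density, for almost every $x$, to $\varphi\in W^{1,1}(\pi)$. In particular it holds for $\varphi=\rho_\varepsilon$.

For $\tau>\varepsilon$, define matrices $K_t$ on $[\varepsilon,\tau]$ by $K_\tau=I_d$ and $\partial_tK_t=K_t\nabla^2V(Y_t)$. These are the transposed Jacobians along the reversed path. The identity above and reversibility show that $K_t\nabla\rho_t(Y_t)$ is a backward martingale under $\mathbb P^\pi$. By Bayes' rule,
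$$K_tu_t\ \text{ is a backward martingale on $[\varepsilon,\tau]$ under }\mathbb P. \tag{15}$$

**The displacement.** Let $\Delta_t=Y_t-Z_t$. By (2) and (3), $\partial_t\Delta_t=H_t\Delta_t-2u_t$, where $H_t$ is the average of $\nabla^2V$ on the segment from $Z_t$ to $Y_t$. Define $\Gamma_\varepsilon=I_d$ and $\partial_t\Gamma_t=-\Gamma_tH_t$. Then $\|\Gamma_t\|_{\rm op}\le e^{-m(t-\varepsilon)}$ and $\|\Gamma_t-I_d\|_{\rm op}\le Lt$, and
$$\Delta_\varepsilon=\Gamma_T\Delta_T+2\int_\varepsilon^T\Gamma_tu_t\,dt. \tag{16}$$
The $p$-th moments of $Y_T$ and $Z_T$ are bounded in $T$. So the first term tends to zero in $L^p$ as $T\to\infty$.

**Gaussian targets.** Suppose $\nabla^2V\equiv A$. Then $\Gamma_t=e^{-(t-\varepsilon)A}$, and by (15) the process $N_t=e^{(t-\varepsilon)A}u_t$ is a backward martingale on $[\varepsilon,T]$. Lemma E.1, with time shifted by $\varepsilon$, and (16) give $\|\Delta_\varepsilon\|_p\le C_p\|S\|_p$. For $p=2$ the constant is $2\sqrt2$.

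**General targets.** Take $\tau=1/L$ and $N_t=K_tu_t$. On $[\varepsilon,\tau]$ we have
$$|N_t|\le|u_t|,\qquad\|K_t^{-1}\|_{\rm op}\le e,\qquad\|K_t^{-1}-K_\varepsilon^{-1}\|_{\rm op}\le eLt.$$
Decompose
$$\Gamma_tu_t=K_\varepsilon^{-1}N_t+(K_t^{-1}-K_\varepsilon^{-1})N_t+(\Gamma_t-I_d)u_t.$$
Cauchy–Schwarz then gives
$$\Big|\int_\varepsilon^\tau\Gamma_tu_t\,dt\Big|\le e\Big|\int_\varepsilon^\tau N_t\,dt\Big|+(e+1)L\int_0^\tau t|u_t|\,dt\le e\Big|\int_\varepsilon^\tau N_t\,dt\Big|+3S.$$
By Lemma E.1 with $A=0$, the right side has $L^p$ norm at most $C_p\|S\|_p$. For the remaining times, Cauchy–Schwarz and a split of the integral at $1/m$ give
$$\int_\tau^\infty|\Gamma_tu_t|\,dt\le S\Big(\int_\tau^\infty e^{-2m(t-\tau)}\frac{dt}t\Big)^{1/2}\le S\sqrt{\log\kappa+\tfrac12}.$$
Thus (16) yields $\|\Delta_\varepsilon\|_p\le C_p\Lambda\|S\|_p$.

In both cases, let $\varepsilon\downarrow0$ along admissible values. Continuity of the paths and Fatou's lemma give the upper bounds in (4) and (5). ∎
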